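# Differentially Private Federated Clustering in Two Rounds without Server-Side Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott, Lampert and Saulpic (2025) showed that a separated mixture of $k$ Gaussians in $\mathbb R^d$ can be clustered exactly by a differentially private federated algorithm in $O(\log n)$ rounds, provided the server owns a sample from every component. We show that two rounds suffice and that the server needs no data. Our algorithm works under a weaker separation condition and uses $\tilde O((d+1/w)^{3/2}/\varepsilon)$ samples, where $w$ is the smallest mixing weight. Its centers have optimal error up to logarithmic factors. We also prove that the exponent $3/2$ is optimal: two-round protocols built on the Gaussian mechanism need $d^{3/2-3/k-o(1)}/\varepsilon$ samples. A single round, with any additive noise, needs $d^{\Omega(k)}$ samples. Both lower bounds hold even with server-side data.

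## 1. Introduction

Data that one would like to cluster is often spread over many devices and too sensitive to collect. Federated learning with differential privacy (DP) addresses this by letting a server see only noisy sums of client statistics. Each such sum costs a round of communication and a share of the privacy budget, so the number of rounds is a central measure of efficiency.

The closest work to ours is FedDP-KMeans (Scott et al., 2025). It builds an initialization from a small server dataset and refines it with private Lloyd steps. For separated Gaussian mixtures, its main theorem gives exact recovery of the clusters after $O(\log n)$ rounds, if the server data contains a point from each component. The authors ask whether a private mechanism could take the place of this data.

We answer this question positively, and remove the Lloyd steps as well. Our contributions are:

- A polynomial-time private federated algorithm that recovers the ground-truth clusters in two rounds, with no server data.
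- A weaker separation condition, a smaller sample size and a smaller error. For equal weights, the separation drops from $k\log n$ to $\sqrt{k\log k\log n}$ standard deviations.
- Lower bounds showing that the exponent of $d$ in our sample size is optimal for two-round Gaussian protocols as $k$ grows, and that no fixed polynomial sample size suffices for one round.

## 2. Background

**Clustering a Gaussian mixture.** The dataset $P$ consists of $n\ge2$ independent samples from $\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i)$, with $k\ge2$. We assume known bounds
$$\Sigma_i\preceq\sigma^2I,\qquad w_i\ge w,\qquad \|\mu_i\|\le R.$$
Let $G_i$ be the set of samples from component $i$, and $\bar\mu_i$ its average. Centers $\nu_1,\dots,\nu_k$ achieve *exact recovery* if assigning every point to its nearest center gives the partition $G_1,\dots,G_k$. Logarithms are natural unless marked otherwise.

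**Federated learning.** The points are split arbitrarily into client datasets $P^j$. In a *round*, the server announces a vector-valued function $\phi_j$ for each client, and a noise distribution. These may depend on the server's data, on public random coins and on earlier rounds. The server then receives only
$$\textstyle\sum_j\phi_j(P^j)+Z,$$
where $Z$ is fresh noise. FedDP-KMeans has this form. The *transcript* is the list of received vectors.

**Differential privacy.** Two datasets are neighbors if they differ by adding one point. A protocol is $(\varepsilon,\delta)$-DP if $\Pr[\text{transcript}\in\mathcal E]$ on any dataset is at most $e^\varepsilon$ times its value on a neighbor, plus $\delta$. This must hold for every event $\mathcal E$ and every value of the coins and server data. We take $\varepsilon\le1$ and $\delta\le1/3$.

A protocol is *Gaussian with noise level $s$* if, in every round, $Z\sim\mathcal N(0,s^2I)$ and adding a point changes a client's vector by at most $1$ in Euclidean norm. The usual calibration is $s=\Theta(\sqrt{\log(1/\delta)}/\varepsilon)$.

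## 3. Method

We rescale so that $\sigma=1$. The number $n$ is a public parameter, and privacy holds whatever the actual size of the dataset. With large absolute constants $C_1,C_2,C_3$, set
$$s=\frac{3\sqrt{\log(1/\delta)}}{\varepsilon},\qquad h=C_1\sqrt{k\log k\log n},\qquad D=\lceil C_2(d+1/w+h^2)\rceil,$$
$$r=\lceil2\log(100k)\rceil,\quad T=\lceil1000\log n\rceil,\quad \ell=6\sqrt{\log n},\quad J=\lceil\log_2(2R+8)\rceil,\quad \xi=C_3sT\sqrt{\log n}.$$

### 3.1 FedDP-Embed

**Sketch.** Private PCA needs bounded data, and we cannot afford a round to locate the clusters. We therefore map $\mathbb R^d$ into a sphere using random Fourier features. The map is Lipschitz, so each component stays concentrated, and it keeps different components apart.

> **Algorithm 1: FedDP-Embed (round 1)**
>
> 1. Draw a public matrix $\Gamma\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/D)$ entries. Let $\Phi(x)=(\cos\Gamma x,\sin\Gamma x)\in\mathbb R^{2D}$, applied entrywise.
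> 2. The server receives $\sum_{p\in P}\Phi(p)\Phi(p)^\top/D$, with independent $\mathcal N(0,s^2)$ noise in each entry.
> 3. It symmetrizes this matrix and stores the top $k$ orthonormal eigenvectors in $U\in\mathbb R^{2D\times k}$. Write $y(p)=U^\top\Phi(p)$.

### 3.2 FedDP-Hash

**Sketch.** The second round must find the clusters and average them at the same time. We hash the vectors $y(p)$ so that a cluster usually occupies one bucket by itself. The server recognizes such buckets because the same set of points reappears under most of the hash functions. Each bucket also carries a bounded encoding of its points, from which the server reads their mean.

**Hash functions.** Draw $H\in\mathbb R^{r\times k}$ with $\mathcal N(0,1/h^2)$ entries, a uniform $\theta\in[0,2\pi)^r$, and standard exponential variables $E_b$ for $b\in\{\pm1\}^r$, all independently. Define
$$\operatorname{hash}(y)=\arg\min_b\;E_b\exp\big(-150\,\langle b,\cos(Hy+\theta)\rangle\big).$$
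We use $T$ independent public copies. A *bucket* is a pair $A=(t,b)$. We also write $A$ for the set $\{p\in P:\operatorname{hash}_t(y(p))=b\}$.

**Encodings.** Let $\operatorname{gray}:\mathbb Z/2^J\mathbb Z\to\{\pm1\}^J$ be the Gray code, a bijection under which consecutive residues differ in one position. For $a\in\{0,1,2\}$, let $\operatorname{saw}_a(x)$ be the fractional part of $(x/\ell-a)/3$.

> **Algorithm 2: FedDP-Hash (round 2)**
>
> 1. The server broadcasts $U$ and receives noisy versions of three families of sums:
>    - the count $|A\cap A'|$ for all ordered pairs of buckets, including $A=A'$, with noisy value $\hat n(A,A')$;
>    - $\sum_{p\in A}\operatorname{gray}(\lfloor p_u/\ell\rfloor)$ for all buckets $A$ and coordinates $u\le d$;
>    - $\sum_{p\in A}\operatorname{saw}_a(p_u)$ for all $A,u,a$, with noisy value $\hat S(A,u,a)$.
> 2. Say that $A$ *matches* $t'$ if some bucket $A'=(t',b')$ satisfies $\hat n(A,A)+\hat n(A',A')-2\hat n(A,A')\le4\xi$. *Accept* $A$ if $\hat n(A,A)\ge nw/3$ and $A$ matches at least $0.9T$ indices.
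> 3. Scan the accepted buckets. Keep $A$ if $\hat n(A,A')<nw/4$ for every previously kept $A'$.
> 4. For each kept $A$ and each $u$, decode the signs of the noisy Gray sum to an integer $z\in[-2^{J-1},2^{J-1})$. With $a=(z-1)\bmod3$, the center of $A$ has $u$-th coordinate
> $$(z-1)\ell+3\ell\,\hat S(A,u,a)/\hat n(A,A).$$
> 5. Output these centers. If there are not exactly $k$, output $k$ copies of the origin.

A point contributes vectors of norm at most $T$, $\sqrt{TdJ}$ and $\sqrt{3Td}$ to the three families. The clients divide each family by $\sqrt3$ times its bound, noise $\mathcal N(0,s^2I)$ is added to the sum, and the server undoes the scaling. Since $2^r=O(k^{1.4})$, the message lengths and the number of arithmetic operations are polynomial.

**Theorem 1.** *FedDP-Embed followed by FedDP-Hash is a two-round Gaussian protocol with noise level $s$, and it is $(\varepsilon,\delta)$-DP.*

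*Proof.* Each point contributes a vector of norm at most $1$ per round. In round 1 this holds because $\|\Phi(p)\|^2=D$. By Bun and Steinke (2016), such a round satisfies $\frac1{2s^2}$-zero-concentrated DP, this parameter adds under adaptive composition, and parameter $\rho$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. With $\rho=1/s^2$, the first entry is at most $\varepsilon/9+2\varepsilon/3$. ∎

## 4. Theoretical analysis

**Definition 2 (Separation condition).** The mixture is *separated* if, for a sufficiently large absolute constant $c$,
$$\|\mu_i-\mu_j\|\ge c\,\sigma\Big(\frac1{\sqrt{w_i}}+\sqrt{k\log k\log n}\Big)\qquad\text{for all }i\ne j.$$

Up to the constant, this is implied by the condition $\|\mu_i-\mu_j\|\ge c\sigma\sqrt{k/w_i}\log n$ of Scott et al. For fixed $k$ and weights it reads $\Omega(\sigma\sqrt{\log n})$, which is needed for exact recovery even when the mixture is known.

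**Theorem 3.** *There are absolute constants $\zeta_1,\zeta_2$ such that the following holds. Suppose the mixture is separated and*
$$n\ \ge\ \zeta_1\,\frac{(d+1/w)^{3/2}}{\varepsilon}\,\log^3n\,\sqrt{\log(1/\delta)\log(2+R/\sigma)}.\tag{1}$$
*Then, with probability at least $1-1/n$, the centers computed in two rounds achieve exact recovery. After relabeling, they also satisfy, for all $i$,*
$$\|\nu_i-\bar\mu_i\|\le\zeta_2\,\frac{\sigma d\log^2n\sqrt{\log(1/\delta)}}{\varepsilon nw_i},\qquad \|\bar\mu_i-\mu_i\|\le\zeta_2\,\sigma\sqrt{\frac{d+\log n}{nw_i}}.\tag{2}$$

The proof is in Appendices B and C. For polynomially small $\delta$, the error (2) matches up to logarithms the lower bound for a trusted curator holding $nw_i$ samples of a single Gaussian (Kamath et al., 2019a).

| | Scott et al. (2025) | Theorem 3 |
|---|---|---|
| Rounds for exact recovery | $O(\log n)$ | $2$ |
| Server data | a sample of each component | none |
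| Separation, in units of $\sigma$ | $\sqrt{k/w_i}\,\log n$ | $1/\sqrt{w_i}+\sqrt{k\log k\log n}$ |
| Samples for exact recovery | $\tilde O\big(kd^2/(\varepsilon^4w^2)\big)$ | $\tilde O\big((d+1/w)^{3/2}/\varepsilon\big)$ |
| Error due to privacy | $\tilde O\big(\sigma kd/(\varepsilon^2nw^2)\big)$ | $\tilde O\big(\sigma d/(\varepsilon nw_i)\big)$ |

The last two rows quote the bounds derived in their Appendix D. Their main text displays a sample size growing as $\sqrt d$. That condition cannot suffice by itself, since exact recovery at polylogarithmic separation needs $d^{1-o(1)}$ samples even without privacy (Ndaoud, 2022). Their general algorithm also takes $\sigma$ and $w$ as inputs, but uses server data where we use $R$. Under the radius bound of their main theorem, $\log(2+R/\sigma)=O(\log n)$.

The next theorem shows that the sample size and the number of rounds cannot be improved by much.

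**Theorem 4.** *Fix $k\ge6$ and constants $\eta,c_0>0$. There is $w>0$, depending only on $k$, such that the following holds for all sufficiently large $d$. Let $n\ge d$ and $\delta\le1/(100n)$. Consider an $(\varepsilon,\delta)$-DP protocol that*

*(a) has one round, with arbitrary noise, where $n\le d^{(k-2)/4-\eta}$; or*

*(b) has two rounds and is Gaussian with noise level $s\ge\sqrt{\log d}$, where $n\le s\,d^{3/2-3/k-\eta}$.*

*Then the protocol fails to achieve exact recovery, with probability at least $1/10$, on some mixture and some split of the sample among clients. The mixture has identity covariances, weights at least $w$, and means of norm $O(\log d)$ at pairwise distance at least $c_0\log d$. This holds even if the server has a dataset of $k+1$ points that includes a sample from every component.*

The proof is in Appendix D. It does not restrict message length or computation. If $n\le d^{O(1)}$ and $c_0$ is large, the hard mixtures satisfy both separation conditions in the table. So for fixed $k$ and $\delta=n^{-2}$, two-round Gaussian protocols need between $d^{3/2-3/k-o(1)}/\varepsilon$ and $d^{3/2+o(1)}/\varepsilon$ samples.

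## 5. Related work

**Federated clustering.** The one-shot method $k$-FED (Dennis et al., 2021) is not private. Chang et al. (2021) approximate the $k$-means cost privately in one round. In high dimension that cost is dominated by the variance within clusters, so approximating it does not identify them. Asi et al. (2026) prove lower bounds for private selection from Gaussian noisy sums. Our lower bounds also concern noisy sums. They do not cover cryptographic randomized encodings, with which one sum can compute any function (Bitansky et al., 2025).

**Mixtures with a trusted curator.** At separation $\tilde\Omega(\sqrt k+1/\sqrt{w_i})$, the clustering step of Kamath et al. (2019b) uses $\tilde O(\mathrm{poly}(k)\,d^{3/2}/(w\varepsilon))$ samples. Bie et al. (2022) reduce this to $\tilde O(k^{2.5}d^{3/2}/\varepsilon)$ with a few public samples. For balanced weights our bound is $\tilde O((d+k)^{3/2}/\varepsilon)$, although those works also handle unknown and very unequal variances. Cohen et al. (2021) and Chen et al. (2023) reach smaller separations, using subsample-and-aggregate or sum-of-squares programs on pooled data.

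**Origins of the techniques.** Random Fourier features are due to Rahimi and Recht (2007), and Chatalic et al. (2022) use them for private sketching. Our projection argument is that of Achlioptas and McSherry (2005), as adapted by Kamath et al. (2019b) to the private PCA of Dwork et al. (2014). Kamath et al. and Scott et al. also use privacy to decouple a point from the projection.

Hashing for private clustering appears in Nissim and Stemmer (2018), and per-bucket sums in Chang et al. (2021). Our hash uses exponential clocks, as in Buchbinder et al. (2013). Cai and Wei (2020) locate a Gaussian mean with Gray codes and then refine the estimate.

The lower bounds build on moment matching along a hidden direction (Diakonikolas et al., 2017), and on the use of moment matching against non-interactive protocols (Dagan and Feldman, 2020). They also use hybrid arguments (Cheu and Ullman, 2021) and score identities (Cai et al., 2023).

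## 6. Conclusion

Two rounds of noisy sums cluster a separated Gaussian mixture exactly, without server data and with a nearly optimal dependence on the dimension. Our results are theoretical, and the constants are not tuned for practice. We do not know whether the dependence on $1/w$ is optimal, or whether Theorem 4(b) extends to non-Gaussian noise.

## Appendix A. Technical preliminaries

We use three standard inequalities. See Vershynin (2012) for the first two and Maurer (2003) for the third.

- **(T1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(T2)** An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
- **(T3)** A sum of $D$ independent copies of $Y\ge0$ is below $D\,\mathbb EY/2$ with probability at most $\exp(-D(\mathbb EY)^2/(8\,\mathbb EY^2))$.

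In Appendices A to C we assume the hypotheses of Theorem 3, with $\sigma=1$. The constants $c$ and $\zeta_1$ are chosen after $C_1,C_2,C_3$. Condition (1) makes $n$ larger than any given constant. Since $k\le1/w$ and $D=O((d+1/w)\log^2n)$, it also gives
$$5sD^{3/2}\le n,\qquad \xi\le nw/100,\qquad J=O(n^2).\tag{3}$$

Call an event *likely* if it fails with probability $O(n^{-2})$. We will intersect a constant number of likely events. By a Chernoff bound it is likely that $|G_i|\ge nw_i/2$ for all $i$. We condition on component labels with this property.

**Lemma 5 (Decoupling).** *Fix the public coins and one sample $p$. Let $\tau$ be the transcript. Let $\tau'$ be the transcript of a run on $P\setminus\{p\}$ with the same parameters, so that $\tau'$ is independent of $p$. For every set $\mathcal E$,*
$$\Pr[(p,\tau)\in\mathcal E]\le2\sqrt{\Pr[(p,\tau')\in\mathcal E]}.$$

*Proof.* Fix the data. Under the law of $\tau'$, each round's likelihood ratio has conditional second moment at most $e^{1/s^2}$. The full ratio therefore has second moment at most $e^{2/s^2}\le4$. Average over the data and apply Cauchy–Schwarz. ∎

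## Appendix B. Part 1: Separating the components in $k$ dimensions

Let $m_i=\mathbb E\,\Phi(x)$ for $x\sim\mathcal N(\mu_i,\Sigma_i)$, with $\Gamma$ fixed. Let $y_i=U^\top m_i$.

**Lemma 6.** *It is likely that $\Phi$ is $3$-Lipschitz and that, for all $i\neq j$,*
$$\|m_i-m_j\|\ge\tfrac1{200}\min\big(\|\mu_i-\mu_j\|,\sqrt D\big).$$

*Proof.* By (T2), $\|\Gamma\|\le3$ except with probability $e^{-D/2}$. This gives the Lipschitz bound.

Identify $\mathbb R^{2D}$ with $\mathbb C^D$, and let $\Gamma_t$ be the $t$-th row of $\Gamma$. Coordinate $t$ of $m_i$ has phase $\langle\Gamma_t,\mu_i\rangle$ and modulus $\exp(-\Gamma_t^\top\Sigma_i\Gamma_t/2)\ge e^{-9/2}$. For unit complex numbers $z,z'$ and $\alpha,\alpha'>0$, we have $|\alpha z-\alpha'z'|^2\ge\alpha\alpha'|z-z'|^2$. Hence
$$\|m_i-m_j\|^2\ge e^{-9}\sum_{t\le D}Y_t,\qquad Y_t=2-2\cos\langle\Gamma_t,\mu_i-\mu_j\rangle.$$

Put $u=\|\mu_i-\mu_j\|^2/D$. The $Y_t$ are independent, with
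$$\mathbb EY_t=2(1-e^{-u/2})\ge\tfrac12\min(u,1),\qquad \mathbb EY_t^2\le\min(3u^2,16)\le16\min(u,1)^2.$$
By (T3), $\sum_tY_t\ge\frac D4\min(u,1)$ except with probability $e^{-D/512}$. Since $D$ is at least a large multiple of $\log n$, a union bound over pairs finishes the proof. ∎

From now on we fix such a $\Gamma$.

**Lemma 7.** *It is likely that $\|y_i-y_j\|\ge3h$ for all $i\ne j$.*

*Proof.* Let $X$ have columns $\Phi(p)$. Its expectation $\bar X$ has $|G_i|$ columns equal to $m_i$ for each $i$, so it has rank at most $k$.

For unit vectors $u,z$, the quantity $u^\top(X-\bar X)z$ is a centered $3$-Lipschitz function of the standard Gaussians generating $P$. By (T1) it exceeds $12\sqrt n$ with probability at most $e^{-8n}$. Take a union bound over $\frac14$-nets of the two spheres, which form at most $9^{2D+n}\le9^{2n}$ pairs. It is then likely that $\|X-\bar X\|\le24\sqrt n$.

Let $M$ be $D$ times the symmetrized matrix received by the server. By (T2) and (3), it is likely that $\|M-XX^\top\|\le3sD\sqrt{2D}\le n$. By Weyl's inequality, the $(k+1)$-st eigenvalue of $M$ is at most $(24^2+1)n$. With $\Pi=I-UU^\top$, this gives
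$$\|\Pi X\|^2=\|\Pi XX^\top\Pi\|\le(24^2+2)n.$$
Consequently $\sqrt{|G_i|}\,\|\Pi m_i\|\le\|\Pi\bar X\|\le49\sqrt n$, so $\|\Pi m_i\|\le70/\sqrt{w_i}$. Lemma 6 now yields
$$\|y_i-y_j\|\ge\frac{\min(\|\mu_i-\mu_j\|,\sqrt D)}{200}-\frac{70}{\sqrt{w_i}}-\frac{70}{\sqrt{w_j}}.$$
This is at least $3h$ when $C_2$ and $c$ are large enough. ∎

## Appendix C. Part 2: Finding and averaging the clusters

### C.1 Hashing isolates the clusters

Say that index $t$ *isolates* $G_i$ if some bucket $(t,b)$ equals $G_i$ as a set.

**Lemma 8.** *It is likely that every $G_i$ is isolated by at least $0.9T$ indices.*

*Proof.* Call $H$ *tame* if $\|H\|\le(\sqrt k+\sqrt r+4)/h$. By (T2), this fails with probability at most $e^{-8}$.

*Points stay close to their centers.* Fix a tame $H$ and a sample $p\in G_i$. We have
$$\|H(y(p)-y_i)\|_1=\max_{b\in\{\pm1\}^r}\langle UH^\top b,\ \Phi(p)-m_i\rangle.$$
Suppose $U$ were computed without $p$. Each term would then be a centered function of a standard Gaussian, with Lipschitz constant $O(\sqrt{kr}/h)=O(1/(C_1\sqrt{\log n}))$. For large $C_1$, (T1) and a union bound over $b$ show that
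$$150\,\|H(y(p)-y_i)\|_1\le0.01\tag{4}$$
would fail with probability at most $n^{-10}$. By Lemma 5, it fails for the actual $U$ with probability at most $2n^{-5}$. So it is likely that (4) holds for all points and all tame $H_t$.

*Centers get different buckets.* Condition only on $y_1,\dots,y_k$ satisfying Lemma 7. These are independent of the hash functions. Let $\pi_i$ be the product distribution on $\{\pm1\}^r$ proportional to $\exp(150\langle b,\cos(Hy_i+\theta)\rangle)$, and define
$$B_i=\Big\{b:\ \frac{E_b}{\pi_i(b)}\le e^{0.02}\min_{b'}\frac{E_{b'}}{\pi_i(b')}\Big\}.$$
A point of $G_i$ satisfying (4) is hashed into $B_i$. Comparing independent exponential variables gives
$$\Pr[b\in B_i\mid H,\theta]=\frac{e^{0.02}\pi_i(b)}{e^{0.02}\pi_i(b)+1-\pi_i(b)}\le e^{0.02}\pi_i(b).$$
Since $|B_i|\ge1$, it follows that $\Pr[|B_i|>1]\le e^{0.02}-1<0.021$. It also follows that, for $j\ne i$,
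$$\Pr[B_i\cap B_j\ne\emptyset]\le e^{0.02}\,\mathbb E\sum_b\sqrt{\pi_i(b)\pi_j(b)}=e^{0.02}(\mathbb E\beta)^r.$$
Here $\beta\le1$ is the corresponding sum for the first marginals of $\pi_i$ and $\pi_j$.

To bound $\mathbb E\beta$, write the first coordinates of the two cosine vectors as $\cos\vartheta$ and $\cos(\vartheta+g)$. The phase $\vartheta$ is uniform, and $g$ is an independent centered Gaussian of variance at least $9$. There are three cases.

- The two cosines have the same sign. The function $\operatorname{sign}\cos$ has mean $0$ and mean square $1$, so its Fourier expansion shows that the signs have correlation at most $e^{-9/2}$. This case has probability at most $0.51$.
- One cosine has absolute value below $0.04$. This has probability at most $0.06$.
- Otherwise, the two marginals put mass at most $e^{-12}$ on opposite signs, so $\beta\le2e^{-6}$.

Thus $\mathbb E\beta\le0.58\le e^{-1/2}$, and $\Pr[B_i\cap B_j\ne\emptyset]\le0.011/k$.

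So with probability at least $0.96$, $H$ is tame and $B_i$ is a singleton disjoint from all other $B_j$. These events are independent across the $T$ copies. By Hoeffding's inequality it is likely that, for every $i$, at least $0.9T$ of them occur. Together with (4), each occurrence isolates $G_i$. ∎

### C.2 Selecting and decoding the buckets

Round 2 has $n^{O(1)}$ noise coordinates, so it is likely that all of them are $O(s\sqrt{\log n})$. After the scaling is undone, the noise is at most

- $\xi$ in each count, for large $C_3$;
- $O(s\sqrt{dJ}\log n)$ in each coordinate of a Gray sum;
- $O(s\sqrt d\log n)$ in each sawtooth sum.

It is also likely that every coordinate of every point is within $\ell/2$ of its mean. The next two lemmas assume these events and that of Lemma 8.

**Lemma 9.** *Exactly $k$ buckets are kept. They can be labeled $A_1,\dots,A_k$ so that $|A_i\triangle G_i|\le8\xi$.*

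*Proof.* The statistic in Step 2 is within $4\xi$ of $|A\triangle A'|$. A bucket equal to $G_i$ therefore matches every index that isolates $G_i$. Its noisy size is at least $nw/2-\xi\ge nw/3$, so it is accepted.

Conversely, let $A$ be accepted. Then $|A|\ge nw/3-\xi$, so $0.8|A|>8\xi$. For each point of $A$, at least $0.8T$ indices are matched by $A$ and isolate that point's cluster. By averaging, some matched index $t'$ isolates the clusters of at least $0.8|A|$ points of $A$. The matching bucket $A'$ has $|A\triangle A'|\le8\xi$, so it contains one of these points. Hence $A'=G_i$ for some $i$, and $|A\triangle G_i|\le8\xi$.

Two accepted buckets close to the same cluster have noisy intersection at least $nw/2-17\xi>nw/4$. Two close to different clusters have noisy intersection at most $17\xi<nw/4$. So Step 3 keeps one bucket per cluster. ∎

**Lemma 10.** *The center $\nu_i$ of $A_i$ satisfies $\|\nu_i-\bar\mu_i\|=O\big(sd\log^2n/(nw_i)\big)$.*

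*Proof.* Fix a coordinate $u$. On $G_i$, the integer $\lfloor p_u/\ell\rfloor$ takes one value or two consecutive values, all in $[-2^{J-1},2^{J-1})$. So all Gray bits are constant on $G_i$, except for one bit when there are two values.

For a constant bit, the noisy sum over $A_i$ differs from $\pm|G_i|$ by at most $8\xi+O(s\sqrt{dJ}\log n)$. By (1) this is less than $nw/2$, so the sign is correct. Either sign of the exceptional bit gives one of the two values. Hence $z=\lfloor p_u/\ell\rfloor$ for some $p\in G_i$.

Every $p\in G_i$ thus has $p_u\in[(z-1)\ell,(z+2)\ell)$. On this interval $x=(z-1)\ell+3\ell\operatorname{saw}_a(x)$. Therefore
$$\bar\mu_{i,u}=(z-1)\ell+3\ell\,S/|G_i|,\qquad S=\sum_{p\in G_i}\operatorname{saw}_a(p_u)\in[0,|G_i|].$$

The server's estimate of $S$ has error at most $8\xi+O(s\sqrt d\log n)$. Its estimate of $|G_i|$ has error at most $9\xi$, and so is at least $nw_i/4$. It follows that
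$$|\nu_{i,u}-\bar\mu_{i,u}|\le\frac{12\ell\,\big(17\xi+O(s\sqrt d\log n)\big)}{nw_i}=O\Big(\frac{s\sqrt d\log^2n}{nw_i}\Big).$$
Sum the squares over the $d$ coordinates. ∎

### C.3 Proof of Theorem 3

Lemma 10 is the first bound in (2). The second is likely by (T1), since $\bar\mu_i\sim\mathcal N(\mu_i,\Sigma_i/|G_i|)$. With (1), the two bounds give $\|\nu_i-\mu_i\|\le1/\sqrt{w_i}$.

For exact recovery, fix $p\in G_i$. Consider the event that all pairs $\nu,\nu'$ of output centers satisfy
$$|\langle p-\mu_i,\nu-\nu'\rangle|\le6\sqrt{\log n}\,\|\nu-\nu'\|.\tag{5}$$
For centers computed without $p$, it fails with probability at most $2k^2n^{-18}$. By Lemma 5 and a union bound, it is likely that (5) holds for all points with the actual centers.

Let $j\ne i$ and $\Delta=\|\mu_i-\mu_j\|$. For large $c$, both $\nu_i$ and $\nu_j$ are within $\Delta/10$ of their means, and $6\sqrt{\log n}\le\Delta/4$. Then
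$$\begin{aligned}\|p-\nu_j\|^2-\|p-\nu_i\|^2&=\|\mu_i-\nu_j\|^2-\|\mu_i-\nu_i\|^2+2\langle p-\mu_i,\nu_i-\nu_j\rangle\\&\ge(0.81-0.01-0.6)\Delta^2>0.\end{aligned}$$
So every point is assigned to the center of its own cluster. The total failure probability is $O(n^{-2})\le1/n$. ∎

## Appendix D. Lower bounds

Here $d\to\infty$. Implicit constants and $o(1)$ terms depend only on $k,\eta,c_0$. We subtract known constants so that an empty client sends $0$, and we write $\phi_j(x)$ for $\phi_j(\{x\})$.

### D.1 The hard mixtures

Let $S=2c_0\log d$ and $L=(k+2)S$. We use $k+1$ *locations* in $[-L,L]$:

- $k-2$ *anchors*, at $S(j-\frac{k-1}2)$ for $j=1,\dots,k-2$;
- three *free* locations, at $Sk$, $S(k+1)$ and $S(k+2)$.

Let $\omega_0$ be the uniform distribution on the anchors. Let $\lambda_b$ be the Lagrange polynomial of anchor $b$, of degree $k-3$, and let $\mathbf 1_a$ be the point mass at $a$. For each of the three pairs $F$ of free locations, put
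$$\omega_F=\omega_0+w\sum_{a\in F}\Big(\mathbf 1_a-\sum_b\lambda_b(a)\mathbf 1_b\Big).$$
The numbers $\lambda_b(a)$ do not depend on $S$. So for small enough $w=w(k)$, the measure $\omega_F$ has $k$ atoms, each of weight at least $w$. By Lagrange interpolation, $\omega_F$ and $\omega_0$ have equal moments of orders $0,\dots,k-3$. In particular, both are probability measures with mean zero.

Draw $v\sim\mathcal N(0,I/d)$ and define
$$\mathcal D_{F,v}=\sum_a\omega_F(a)\,\mathcal N(av,I),\qquad\mathcal D_{0,v}=\sum_a\omega_0(a)\,\mathcal N(av,I).$$
For each of the $k+1$ locations $a$, draw two independent points from $\mathcal N(av,I)$. One goes to the server and the other to a *special* client. A further $n-k$ *ordinary* clients hold one independent point each. These come from $\mathcal D_{F,v}$ in *experiment $F$*, and from $\mathcal D_{0,v}$ in *experiment $0$*.

Given the server and special points, $v\sim\mathcal N(v_0,I/d_*)$, where $d_*=d+2\sum_aa^2$. Moreover $\mathbb E\|v_0\|^2=1-d/d_*=O(\log^2d/d)$. So with probability $1-o(1)$,
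$$\|v_0\|\le d^{-1/2}\log^2d.\tag{6}$$

**Proposition 11.** *Fix the coins, and fix server and special points satisfying (6). In both cases of Theorem 4, the transcripts in experiments $F$ and $0$ are within total variation distance $0.01+o(1)$.*

*Proof of Theorem 4 from Proposition 11.* Any $k$ centers assign two of the $k+1$ special points to the same cluster. Let $\mathcal E_F$ be the event that this happens for two locations in the support of $\omega_F$. At least one of the three events $\mathcal E_F$ always occurs, so one of them has probability at least $1/3$ in experiment $0$. For this $F$, it has probability at least $0.32$ in experiment $F$.

Now delete the special client's point at the free location outside $F$. By differential privacy, $\mathcal E_F$ still has probability at least $(0.32-\delta)/e>0.11$. On this event exact recovery fails.

The client data now consists of one point per component and $n-k$ samples of $\mathcal D_{F,v}$. Compare this with $n$ samples of $\mathcal D_{F,v}$, split by giving one random point of each component to its special client and dealing out the rest in random order. Given the component sizes $N_a$, the two models coincide. The likelihood ratio of the sizes is
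$$\frac{(n-k)!}{n!}\prod_a\frac{N_a}{\omega_F(a)},$$
which tends to $1$ in probability. So the two models are within total variation distance $o(1)$.

Finally, $\frac12\le\|v\|\le2$ with probability $1-o(1)$. Some such $v$ therefore gives failure probability at least $1/10$, and $\mathcal D_{F,v}$ has the stated properties. ∎

It remains to prove Proposition 11. All probabilities below are conditional on the objects fixed there.

### D.2 A test needs to know the direction

Write $\mathcal Df=\int f\,d\mathcal D$. Let $\langle\cdot,\cdot\rangle_{\mathcal N}$ and $\|\cdot\|_{\mathcal N}$ refer to $L^2(\mathcal N(0,I))$. For a random vector $X$, let $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Set $q=2\lceil\log^{3/2}d\rceil$.

Take independent copies $v=v_0+g/\sqrt{d_*}$ and $\tilde v=v_0+\tilde g/\sqrt{d_*}$, with $g,\tilde g$ standard Gaussian. For every even $p\ge2$, expanding the inner product gives
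$$\|\langle v,\tilde v\rangle\|_{L^p}\le\|v_0\|^2+\|v_0\|\sqrt{\frac{2p}d}+\frac{\sqrt{p(d+p)}}d\le\frac{5p}{\sqrt d}.\tag{7}$$

**Lemma 12.** *Let $W$ be a random variable, and let $v'$ be a conditionally independent copy of $v$ given $W$. Suppose $\|\langle v,v'\rangle\|_{L^q}\le d^{-\beta+o(1)}$ for a constant $\beta>0$. If the random function $f$ is conditionally independent of $v$ given $W$, then*
$$\mathbb E\,|\mathcal D_{F,v}f-\mathcal D_{0,v}f|\le d^{-\beta(k-2)/2+o(1)}\,\big(\mathbb E\|f\|_{\mathcal N}^2\big)^{1/2}.$$

*Proof.* Let $\psi_v$ be the density of $\mathcal D_{F,v}-\mathcal D_{0,v}$ relative to $\mathcal N(0,I)$, and let $\omega=\omega_F-\omega_0$. A Gaussian integral gives $\langle\psi_v,\psi_{v'}\rangle_{\mathcal N}=K(u)$, where $u=\langle v,v'\rangle$ and
$$K(u)=\sum_{a,a'}\omega(a)\omega(a')e^{aa'u}=\sum_{t\ge k-2}\Big(\sum_a\omega(a)a^t\Big)^2\frac{u^t}{t!}.$$

Condition on $(W,f)$, and let $\varsigma(v)$ be the sign of $\langle f,\psi_v\rangle_{\mathcal N}$. Then
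$$\mathbb E_v|\langle f,\psi_v\rangle_{\mathcal N}|=\langle f,\mathbb E_v\,\varsigma(v)\psi_v\rangle_{\mathcal N}\le\|f\|_{\mathcal N}\,\big(\mathbb E[\,|K(u)|\mid W]\big)^{1/2}.$$
By Cauchy–Schwarz, it suffices to show that $\mathbb E|K(u)|\le d^{-\beta(k-2)+o(1)}$.

When $L^2|u|\le1$ we have $|K(u)|\le4e(L^2|u|)^{k-2}$. Since $L=O(\log d)$, this part contributes $d^{-\beta(k-2)+o(1)}$.

By Markov's inequality for the $q$-th moment, the event $L^2|u|>1$ has probability $e^{-\Omega(\log^{5/2}d)}$. We always have $|K(u)|\le4e^{L^2|u|}$ and $2|u|\le\|v\|^2+\|v'\|^2$. Hence
$$\mathbb EK(u)^2\le16\,\mathbb Ee^{2L^2\|v\|^2}=e^{O(\log^2d)}.$$
By Cauchy–Schwarz, that event contributes less than any power of $1/d$. ∎

*Proof of Proposition 11 in case (a).* Switch the ordinary clients from $\mathcal D_{0,v}$ to $\mathcal D_{F,v}$ one at a time. Consider the switch of client $j$, whose point is $x$. Given $v$, the transcript is $\phi_j(x)+Z$ plus an independent term that the switch does not affect. So it suffices to compare the two laws of $\phi_j(x)+Z$.

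Let $f_y(x)$ be the density at $y$ of the absolutely continuous part of the law of $\phi_j(x)+Z$, relative to the law of $Z$, truncated at $e$. We take a jointly measurable version. Privacy, applied to the datasets $\{x\}$ and $\emptyset$, shows that the mass left out is at most $\delta$ for every $x$. The switch therefore costs at most
$$\tfrac12\,\mathbb E\,|\mathcal D_{F,v}f_Z-\mathcal D_{0,v}f_Z|+\delta\le d^{-(k-2)/4+o(1)}+\delta$$
in total variation. Here we used Lemma 12 with constant $W$ and $\beta=1/2$, which (7) permits. Summing over the clients gives $d^{-\eta+o(1)}+n\delta\le0.01+o(1)$. ∎

### D.3 The first round reveals little about the direction

The next lemma gains a factor $d^{-1/2}$ because the mixtures have mean zero. This factor leads to the exponent $3/2$.

**Lemma 13.** *Let $\mathcal D_v$ be $\mathcal D_{F,v}$ or $\mathcal D_{0,v}$. For every fixed $f\in L^2(\mathcal N(0,I))$,*
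$$\|\nabla_v\mathcal D_vf\|_{L^{4q}}\le d^{-1/2+o(1)}\|f\|_{\mathcal N}.$$

*Proof.* Put $p=4q$. The Hermite expansion of $f$ gives symmetric tensors $B_t$ of order $t$, whose Frobenius norms satisfy $\sum_t\|B_t\|^2=\|f\|_{\mathcal N}^2$, such that
$$\mathcal N(z,I)f=\sum_t\langle B_t,z^{\otimes t}\rangle/\sqrt{t!}\qquad\text{for all }z.$$
The moments $M_t$ of the mixing measure satisfy $M_1=0$ and $|M_t|\le L^t$. The series is entire, so
$$\nabla_v\mathcal D_vf=\sum_{t\ge2}\frac{tM_t}{\sqrt{t!}}\,B_t[v^{\otimes(t-1)}].$$

For $t=2$, we have $\|B_2v\|_{L^p}\le\|B_2\|\,(\|v_0\|+\sqrt{p/d})\le d^{-1/2+o(1)}\|f\|_{\mathcal N}$.

For $t\ge3$, put $m=t-1$. By (7), every tensor $B$ of order $m$ satisfies
$$\mathbb E\langle B,v^{\otimes m}\rangle^p=\langle B^{\otimes p},\mathbb Ev^{\otimes mp}\rangle\le\|B\|^p\big(\mathbb E\langle v,\tilde v\rangle^{mp}\big)^{1/2}\le\|B\|^p\Big(\frac{5mp}{\sqrt d}\Big)^{mp/2}.$$
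Apply this to each of the $d$ slices of $B_t$, and add the squares using Minkowski's inequality in $L^{p/2}$. This gives $\|B_t[v^{\otimes m}]\|_{L^p}\le\|B_t\|\,(5mp/\sqrt d)^{m/2}$.

Since $m^m\le e^mt!$, the $t$-th term of the gradient has $L^p$ norm at most $tL\,(5epL^2/\sqrt d)^{m/2}\|f\|_{\mathcal N}$. The sum over $t\ge3$ is $O(pL^3/\sqrt d)\|f\|_{\mathcal N}$. ∎

**Lemma 14.** *Let $W=Z''+\sum_l\phi_l(x_l)$, with at most $n$ summands and $\|\phi_l\|\le1$. Here $Z''\sim\mathcal N(0,s^2I/2)$ is independent noise with $s\ge\sqrt{\log d}$. Given $v$, the $x_l$ are independent, each with law $\mathcal D_{F,v}$ or $\mathcal D_{0,v}$. If $v'$ is a conditionally independent copy of $v$ given $W$, then*
$$\|\langle v,v'\rangle\|_{L^q}\le d^{o(1)}\Big(\frac1{\sqrt d}+\frac n{s\,d^{3/2}}\Big).$$

*Proof.* Put $p=2q$. Let $\Lambda$ be the score of $W$, that is, the gradient in $v$ of the log-density of $W$ given $v$.

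*Reducing to one point.* Let $\Lambda_l$ be the score of $\phi_l(x_l)+Z''$. The score of an observation is the conditional expectation of the score of the underlying sample. The score of the sample is a sum over points, and given $v$ the other points are independent of $(x_l,Z'')$. Hence $\Lambda=\sum_l\mathbb E[\Lambda_l\mid W,v]$, and
$$\|\Lambda\|_{L^p}\le\sum_l\|\Lambda_l\|_{L^p}.$$

*The score of one point.* Let $\rho_y(x)$ be the density of $\phi_l(x)+Z''$ at $y$, relative to the law of $Z''$. Let $y$ have the law of $Z''$, independently of $v$. For each $x$, $\log\rho_y(x)\sim\mathcal N(-\kappa/2,\kappa)$ for some $\kappa\le2/s^2$. We have $p/s^2=O(\sqrt{\log d})$ and $|e^z-1|\le|z|(1+e^z)$. So, uniformly in $x$,
$$\mathbb E_y\,\rho_y(x)^{2-2p}\le e^{4p^2/s^2},\qquad\|\rho_y(x)-1\|_{L^{2p}}\le d^{o(1)}/s.\tag{8}$$

Let $\mathcal D_v$ be the law of $x_l$. Given $v$, the observation $\phi_l(x_l)+Z''$ has relative density $\mathcal D_v\rho_y$ and score $\nabla_v\mathcal D_v(\rho_y-1)/\mathcal D_v\rho_y$. By Cauchy–Schwarz,
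$$\|\Lambda_l\|_{L^p}\le\big(\mathbb E(\mathcal D_v\rho_y)^{2-2p}\big)^{1/(2p)}\;\|\nabla_v\mathcal D_v(\rho_y-1)\|_{L^{2p}}.$$
By Jensen's inequality and (8), the first factor is at most $e^{2p/s^2}=d^{o(1)}$. For the second, apply Lemma 13 for each $y$, and then Jensen's inequality and (8). This bounds it by $d^{-1/2+o(1)}/s$. Thus
$$\|\Lambda\|_{L^{2q}}\le n\,d^{-1/2+o(1)}/s.\tag{9}$$

*From the score to the overlap.* The posterior density of $v$ given $W$ has log-gradient $\Lambda-d_*(v-v_0)$. Let $\chi=\langle v',v-v_0\rangle$. Fix $(W,v')$ and integrate by parts in the direction $v'$. This is valid because the likelihood and its gradient are bounded in $v$. After averaging, we obtain
$$d_*\,\mathbb E\chi^q=\mathbb E\big[\langle v',\Lambda\rangle\chi^{q-1}\big]+(q-1)\,\mathbb E\big[\|v'\|^2\chi^{q-2}\big].$$

Marginally $v'$ has the law of $v$, so $\|v'\|_{L^{2q}}\le2$. Hölder's inequality gives
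$$d\,\|\chi\|_{L^q}^2\le2\|\Lambda\|_{L^{2q}}\|\chi\|_{L^q}+4q.$$
Therefore $\|\chi\|_{L^q}\le2\|\Lambda\|_{L^{2q}}/d+2\sqrt{q/d}$. Finally, $\|\langle v',v_0\rangle\|_{L^q}\le2\|v_0\|$. The lemma follows from (6) and (9). ∎

### D.4 Two rounds

*Proof of Proposition 11 in case (b).* Again switch the ordinary clients one at a time, and consider client $j$ with point $x$. Split the first-round noise as $Z'+Z''$, with independent $\mathcal N(0,s^2I/2)$ parts. Let $W$ be $Z''$ plus the first-round messages of all other clients.

Up to a fixed shift from the special clients, $W$ is as in Lemma 14. The bound on $n$ and the inequality $3/k\le1/2$ give
$$\|\langle v,v'\rangle\|_{L^q}\le d^{-3/k+o(1)}.$$

Let $\phi_j'(x;Y_1)$ be the second message of client $j$ when the first aggregate is $Y_1$, and let $Z_2$ be the second-round noise. Condition on $v$, $Z''$ and all other points. The transcript is then a function of
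$$y_1=\phi_j(x)+Z',\qquad y_2=\phi_j'(x;W+y_1)+Z_2.$$

Let $f(x)$ be the density of $(y_1,y_2)$ given $x$, relative to the law of $(Z',Z_2)$, evaluated at an independent draw from that law. The random function $f$ depends only on $W$ and this draw. It is therefore conditionally independent of $v$ given $W$.

For each $x$ and $W$ we have $\mathbb Ef(x)=1$. Integrating first over the second coordinate gives $\mathbb Ef(x)^2\le e^{2/s^2}e^{1/s^2}$. Hence $\mathbb E\|f-1\|_{\mathcal N}^2=O(1/s^2)$.

By Lemma 12 with $\beta=3/k$, the switch costs at most
$$\tfrac12\,\mathbb E\,\big|\mathcal D_{F,v}(f-1)-\mathcal D_{0,v}(f-1)\big|\le d^{-3/2+3/k+o(1)}/s$$
in total variation. There are at most $n\le s\,d^{3/2-3/k-\eta}$ switches, so the total is $d^{-\eta+o(1)}=o(1)$. This completes the proof of Proposition 11, and hence of Theorem 4. ∎
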